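\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}[thm]{Property}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[LOSSES IN CRITICALLY LOADED $M/GI/m/n$ QUEUES]
{LOSSES IN CRITICALLY LOADED $M/GI/m/n$ QUEUES: UNIFORM BOUNDS AND THE
LARGE-BUFFER LIMIT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the $M/GI/m/n$ queueing system with $m\geq2$ servers and $n$
waiting places, whose arrival rate equals its service capacity. Abramov stated
that the expected number of losses during a busy period does not depend on
$n\geq1$. We show that this statement, and the accompanying inequalities for NBU
and NWU service times, fail for every $m\geq2$, and we prove what holds in their
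place. For every distribution of a positive service time with finite mean, the
expected number of losses lies between $1$ and a constant depending only on $m$,
and it converges as $n\to\infty$ with error $O(1/n)$. The limit is at least
$e^{m-1}/m$. This bound on the limit is best possible, even among
hyperexponential distributions.
\end{abstract}
\maketitle

\section{Introduction}

The number of customers lost during a busy period is one of the few
characteristics of finite-buffer queues for which distribution-free results
exist. We study it for the $M/GI/m/n$ system with $m$ servers, $n$ waiting
places and service in order of arrival. The arrival rate is $\lambda$. Service
times are positive, with distribution function $G=1-\overline G$ and finite mean
$1/\mu$. The number of losses during a busy period is denoted by $L_{m,n}$.
Unless stated otherwise, the load is critical: $\lambda=m\mu$.

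Three cases are well understood. For one server, $\E L_{1,n}=1$ for all $n$ and
$G$; see Abramov \cite{A97}, Righter \cite{R99} and Wolff \cite{W02}. Extensions
to batches and characterization theorems are given in \cite{A01}, \cite{A12},
\cite{PRX} and \cite{W02}. For exponential service times, $\E L_{m,n}=m^m/m!$
for all $n$; see Pek\"oz, Righter and Xia \cite{PRX}. For $n=0$, the
Erlang--Sevastyanov formula \cite{S57} gives the same value $m^m/m!$ for all $G$.

The general case $m\geq2$, $n\geq1$ was taken up by Abramov \cite{A05}, which is
the only treatment of it that we know. Theorem 4.1 of \cite{A05} states that
$\E L_{m,n}$ takes one value for all $n\geq1$. Theorem 4.2 there states that
this value is at least $m^m/m!$ if $G$ is NBU, and at most $m^m/m!$ if $G$ is
NWU. (NBU means $\overline G(x+y)\leq\overline G(x)\overline G(y)$ for all
$x,y\geq0$, and NWU means the reverse inequality.)

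Both statements are incorrect. For instance, if $m=2$ and
$\overline G(x)=\frac12e^{-x}+\frac12e^{-3x}$, then
\begin{equation}\label{values}
\E L_{2,1}=\frac{1367}{694}=1.9697\ldots,\qquad
\E L_{2,2}=\frac{32873}{16810}=1.9555\ldots
\end{equation}
This raises the following question. \textit{How much of the single-server
insensitivity to $n$ and $G$ survives when there are several servers?}

We obtain three results, each for every $m\geq2$.

First, insensitivity to both $n$ and $G$ holds up to a constant factor, and
insensitivity to $n$ holds asymptotically. There are a constant $C_m$ depending
only on $m$, and a number $\ell_m(G)$, such that
\[
1\leq\E L_{m,n}\leq C_m,\qquad
|\E L_{m,n}-\ell_m(G)|\leq\frac{C_m\mu x_G}{n}\qquad(n\geq1).
\]
Here $x_G$ is a quantile of the length-biased service time (Theorem \ref{T1}).
No moment beyond the first and no ageing property is assumed.

Second, we find the best distribution-free lower bound for the limit:
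\[
\inf_G\ell_m(G)=\frac{e^{m-1}}{m}
\]
(Theorem \ref{T2}). At $m=1$ the right-hand side is the classical value $1$. The
infimum over the class NWU is the same. Its ratio to the Markovian value
$m^m/m!$ is asymptotic to $e^{-1}\sqrt{2\pi/m}$. Hence no bound on the ratio
$\E L_{m,0}/\E L_{m,n}$ can be uniform in $m$, $n$ and $G$.

Third, for any $n\neq n'$ the difference $\E L_{m,n}-\E L_{m,n'}$ takes both
signs on the class NBU and both signs on the class NWU. For almost every mixture
of two exponential distributions, the numbers $\E L_{m,0},\E L_{m,1},\ldots$ are
all different (Theorem \ref{T3}).

The proofs start from Wald's identity, used as in Wolff \cite{W02} to convert
losses into unused service capacity. We also use the ballot theorem of Tak\'acs
\cite{T67}, and the known superiority of service in order of arrival over other
allocations of customers to servers (\cite{D87}, \cite{FC}, \cite{W87}).
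Mixtures of exponential distributions on widely separated time scales were used
for multiserver waiting times by Gupta, Harchol-Balter, Dai and Zwart
\cite{GHDZ}. The main new tools are an estimate of unused capacity that is
uniform in $G$ (Lemma \ref{main}), and a ballot inequality in which each
customer carries an additional constraint of its own (Lemma \ref{ballot}).

From now on $m\geq2$. Section \ref{S2} studies a tagged customer in the
Markovian system, in preparation for the counterexamples. Section \ref{S3}
contains the lemmas for general service times. The theorems are stated and
proved in Section \ref{S4}, and Section \ref{S5} describes what remains open.

\section{The $M/M/m/n$ queueing system}\label{S2}

Let $p_j$ be the stationary probability that $j$ customers are present. Put
$\omega_j=m^j/j!$, so that $\omega_0<\dots<\omega_{m-1}=\omega_m$.

Offer the stationary system an additional, tagged customer whose service never
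ends. Let $F_k(x)$ be the probability that this customer is admitted and that,
$x$ time units after its service begins, exactly $k$ other customers are
present. Define
\begin{equation}\label{H}
H_n(x)=\frac1{p_0}\sum_{k=0}^{m-2}\Big(\frac{\omega_m}{\omega_k}-1\Big)F_k(x).
\end{equation}
These definitions make sense for every $G$. Suppose $G$ has a density. By PASTA
\cite{W82}, departures leaving $k$ customers behind occur at rate
$\lambda\int F_k\,dG$. Equating the rates of up- and downcrossings gives
\begin{equation}\label{cross}
\int_0^\infty F_k(x)\,dG(x)=p_k,\qquad 0\leq k\leq m-2.
\end{equation}

In the rest of this section $\overline G(x)=e^{-x}$ and $\lambda=m$, so that
$p_j=p_0\omega_{\min(j,m)}$.

\begin{lem}\label{markov}
Let $n\neq n'$ and $h=H_n-H_{n'}$. Then $h$ is bounded, continuous and not
identically zero, and $\int_0^\infty h(x)e^{-x}dx=0$. The function
\[
\Psi(t)=th(t)e^{-t}+\int_t^\infty h(x)e^{-x}dx
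\]
takes both positive and negative values on $(0,\infty)$.
\end{lem}

\begin{proof}
A customer who has waited begins service with at least $m-1$ others present.
Hence $F_k(0)=p_k$ for $k\leq m-2$. Together with \eqref{cross}, this gives
\[
H_n(0)=\int_0^\infty H_n(x)e^{-x}dx=\Gamma,\qquad
\Gamma=\sum_{k=0}^{m-2}(\omega_m-\omega_k)>0.
\]
So $h(0)=0$ and $\int_0^\infty h(x)e^{-x}dx=0$.

While the tagged customer is in service, the others form an $M/M/m-1/n$ system
with arrival rate $m$. Therefore $F_k$ is continuous and
$F_k(x)\to(1-p_{m+n})\pi_0\omega_k$ as $x\to\infty$, where $\pi_0$ is the
stationary probability that this smaller system is empty. With
$A=\sum_{j<m}\omega_j/\omega_m$ we obtain
\[
\frac{\Gamma}{H_n(\infty)}=\frac{p_0}{(1-p_{m+n})\pi_0}
=\frac{1}{A+n}\Big(A+\sum_{i=1}^n\Big(\frac m{m-1}\Big)^i\Big).
\]
This weighted average strictly increases with $n$, so $h\not\equiv0$.

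The function $t^{-1}\int_t^\infty h(x)e^{-x}dx$ is thus not identically zero,
and it tends to $0$ both as $t\to0$ and as $t\to\infty$. Its derivative, which
is $-\Psi(t)/t^2$, must take both signs.
\end{proof}

\section{$M/GI/m/n$ queueing systems}\label{S3}

We now also allow $n=\infty$. Every arriving customer, lost or not, carries a
service time. We use the following notation.
\begin{itemize}
\item $\nu(ds)=\lambda\,dG(s)$, so that $\int s\,\nu(ds)=m$.
\item $X(t)$ is the work offered in $(0,t]$.
\item $Q(t)$ is the number of customers present, and $I(t)=(m-Q(t))^+$ is the
number of free servers.
\item $W(t)$ is the time needed to empty the system if nobody is admitted after
time $t$.
\item $T$ is the first time at which the system is empty, and
$J_n=\int_0^TI(t)\,dt$ is the unused capacity up to that time.
\end{itemize}
A \textit{state} lists the remaining service times of the customers present, in
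order of arrival. Unless another initial state is specified, a busy period
begins at time $0$. We define
\[
\ell_m(G)=1+\mu\E J_\infty.
\]

The ballot theorem \cite{T67} will be used in the following form. If $Y$ is a
compound Poisson process with positive jumps, then
\begin{equation}\label{takacs}
\PP\{Y(u)\leq u\text{ for all }u\leq t\mid Y(t)\}=(1-Y(t)/t)^+.
\end{equation}

The first lemma is the $m$-server form of the argument in \cite{W02}.

\begin{lem}\label{wald}
For $n<\infty$ we have $\E T<\infty$ and
\begin{equation}\label{balance}
\E L_{m,n}=\frac{p_{m+n}}{p_0}=1+\mu\E J_n
=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)\frac{p_j}{p_0}.
\end{equation}
\end{lem}

\begin{proof}
Suppose $W(0)=w>0$. Then $W(w)$ is at most $m+n$ times the largest service time
offered in $(0,w]$. This maximum has expectation $o(w)$ as $w\to\infty$, so
$\E W(w)\leq w/2+c$ for some $c$. Also $\PP\{W(w)=0\}\geq e^{-\lambda w}$. Over
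this step of length $w$, the quantity $W+ce^{4\lambda c}\one\{W>0\}$ therefore
decreases in expectation by at least $w/4$. Summing over successive steps gives
$\E T<\infty$.

The expected work done in a busy period is $m\E T-\E J_n$. By Wald's identity,
the expected number of customers served is $\mu(m\E T-\E J_n)$. The expected
number of arrivals, including the first, is $1+\lambda\E T$. Subtraction gives
$\E L_{m,n}=1+\mu\E J_n$. The other two expressions follow because the expected
time per cycle with $j$ customers present is $p_j/(\lambda p_0)$.
\end{proof}

\begin{lem}\label{main}
Let $0<\varepsilon\leq\frac12$ and $x>0$ satisfy
\begin{equation}\label{cond}
\int_{(0,x]}s\,\nu(ds)\geq m-1+\varepsilon,\qquad
\int_{[x,\infty)}s\,\nu(ds)\geq\varepsilon.
\end{equation}
Then there is a constant $C$, depending only on $m$ and $\varepsilon$, with the
following properties.

\textup{(i)} For $n=\infty$ and every initial state, $T<\infty$ almost surely
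and $\E J_\infty\leq Cx$.

\textup{(ii)} $\ell_m(G)\leq C$ and $\E L_{m,n}\leq C$ for all $n\geq0$. For
$n\geq1$,
\[
|\E L_{m,n}-\ell_m(G)|\leq C\lambda x/n.
\]
\end{lem}

\begin{proof}
Choose the unit of time so that $x=1$. The letter $C$ denotes varying constants
that depend only on $m$ and $\varepsilon$. Call a customer \textit{short} if its
service time is at most $1$, and \textit{long} otherwise.

The idea is as follows. If a server is free and no long customer is in service,
the system has a fair chance of emptying soon. If a long customer is in service,
the short customers alone overload the remaining servers, so these are seldom
free. We make this precise in three properties.

\begin{property}\label{P1}
Let $v\geq1$ and $t_v=48mv^2/\varepsilon$. For every $n\leq\infty$ and every
initial state with $W(0)\leq v$,
\[
\PP\{Q(t_v)=0\}\geq\Big(\frac{\varepsilon}{1440\,mv}\Big)^m.
\]
\end{property}

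\begin{proof}
Write $t=t_v$. Describe server $j$ by the instant $d_j$ at which it finishes the
work assigned to it. Assigning to it a customer with arrival time $a$ and
service time $S$ replaces $d_j$ by $(d_j\vee a)+S$. Service in order of arrival
(FCFS) always selects a smallest $d_j$. Under FCFS the ordered vector is
nondecreasing in its initial value and in the service times, and a loss has the
effect of a zero service time. So we may assume that $n=\infty$ and that
initially all $d_j$ equal $v$.

Next, FCFS is at least as likely to leave the system empty at time $t$ as any
assignment chosen independently of the service times. We recall the exchange
argument (cf.\ \cite{D87}, \cite{FC}, \cite{W87}). Fix the arrival times
$a_1<\dots<a_k$ in $(0,t]$. It suffices to show, by backward induction on $i$
and for all vectors $d$, that sending customer $i$ to any server $j$ and then
using FCFS is no better than FCFS. This is clear for $i=k$.

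Let $i<k$, let $d_1$ be smallest, and let $j\neq1$. Customer $i+1$ then goes to
server $1$, and the two services begin at $d_j\vee a_i$ and $d_1\vee a_{i+1}$.
With the two assignments interchanged, they begin at $d_1\vee a_i$ and
$d_j\vee a_{i+1}$. The second pair has the same maximum and no larger minimum.
The two service times are independent and identically distributed, so the
interchange does not lower the probability of being empty at $t$. By the
induction hypothesis, the interchanged assignment is no better than FCFS.

We may therefore assign customers uniformly at random. This gives $m$
independent single-server queues. Each has initial work $v$ and a compound
Poisson input $Y$ with L\'evy measure $\nu/m$. By \eqref{takacs} and time
reversal, each is empty at time $t$ with probability
\begin{equation}\label{single}
\E\big[1-Y(t)/t;\ t-Y(t)\geq v\big]\geq\frac vt\,\PP\{t-Y(t)\geq v\}.
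\end{equation}
We have $\E e^{z(t-Y(t))}=e^{t\kappa(z)}$ for $z\geq0$, where
\[
\kappa(z)=\frac1m\int\phi(zs)\,\nu(ds),\qquad\phi(y)=e^{-y}-1+y.
\]
Since $\phi(y)/y^2$ decreases, $\kappa(2z)\leq4\kappa(z)$. Since $\phi(y)/y$
increases, \eqref{cond} gives
$\kappa(z)\geq\varepsilon\phi(z)/m\geq\varepsilon z^2/(3m)$ for $z\leq1$. Hence
$t\kappa(z)=1$ for some $z\leq1/(4v)$.

The variable $\xi=e^{z(t-Y(t))}$ satisfies $\E\xi=e$ and $\E\xi^2\leq e^4$. By
the Paley--Zygmund inequality, $\PP\{\xi>e/2\}\geq1/(4e^2)>1/30$. On this event
$t-Y(t)>4v(1-\log2)>v$. So \eqref{single} is at least
$v/(30t)=\varepsilon/(1440mv)$.
\end{proof}

We record three consequences. Repeated trials of length $t_v$ show that, for
every $n\leq\infty$ and every initial state,
\begin{equation}\label{occ1}
\E\int_0^T\one\{W(t)\leq v\}\,dt\leq Cv^{m+2}.
\end{equation}
For $n<\infty$, the stationary system satisfies $\PP\{W\leq v\}\leq Cv^mp_0$.
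For a busy period this gives
\begin{equation}\label{occ2}
\lambda\E\int_0^T\one\{W(t)\leq v\}\,dt\leq Cv^m.
\end{equation}
By Little's formula and \eqref{cond}, the stationary mean number of long
customers in service is at most $1-\varepsilon$. The mean work in the waiting
room is at most $n/\mu=mn/\lambda$. By Markov's inequality,
$\PP\{W\leq1+2mn/(\varepsilon\lambda)\}\geq\varepsilon/2$. Hence
\begin{equation}\label{occ3}
\lambda\E T\leq1/p_0\leq C(1+n/\lambda)^m.
\end{equation}

Let $Z(u,t)$ be the work of the short customers offered in $(u,t]$, minus
$(m-1)(t-u)$. Put $\theta=\varepsilon/m$. By \eqref{cond},
\[
\int_{(0,1]}(1-e^{-\theta s})\,\nu(ds)\geq
\theta(1-\theta/2)(m-1+\varepsilon)\geq\theta(m-1+\varepsilon/2).
\]
So $\E e^{-\theta Z(u,t)}\leq e^{-\theta\varepsilon(t-u)/2}$, and for every real
$y$,
\begin{equation}\label{green}
\int_u^\infty\PP\{Z(u,t)\leq y\}\,dt\leq Ce^{\theta y}.
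\end{equation}

Consider an instant $t<T$ with $I(t)>0$. Nobody is waiting, so the short work
present is at most $m$. If a long customer is in service at $t$, let $[b,t]$,
$b\geq0$, be the largest interval throughout which some long customer is in
service. Among the long customers in service at $b$, take the one who arrived
first. Let $a$ be its arrival time, with $a=0$ if it was present initially.
Customers arriving after $a$ receive no service before $b$. During $[b,t]$ at
most $m-1$ servers work on short customers.

We say that $t$ is
\begin{itemize}
\item of type A, if no long customer is in service at $t$;
\item of type B, if one is in service and there is no loss in $(a,t]$;
\item of type C, otherwise.
\end{itemize}
Write $J_n=J_n'+J_n''$, where $J_n''$ is the contribution of type C.

\begin{property}\label{P2}
For every $n\leq\infty$ and every initial state, $\E J_n'\leq C$. For a busy
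period and $n<\infty$, $\lambda\E J_n'\leq C$.
\end{property}

\begin{proof}
At an instant of type A we have $W(t)\leq1$. At an instant of type B, all the
short work offered in $(a,t]$ was admitted. This work is at most $(m-1)(t-b)+m$,
so
\[
Z(a,t)\leq m-(m-1)(b-a)\leq m-(b-a).
\]
By \eqref{green}, the instants of type B with $a=0$ have expected measure at
most $C$. They exist only if a long customer is present initially.

Suppose $a>0$. Those who arrived before $a$ and are still present at $b$ are
short and in service. Hence $W(a-)\leq b-a+1$, and $Z(a,t)\leq m+1-W(a-)$. Apply
\eqref{green} at every arrival time of a long customer in $(0,T)$. Such
customers arrive at rate $\nu((1,\infty))\leq1$. Since $I\leq m$, we obtain for
types A and B together
\[
\E J_n'\leq C\,\PP\{\text{a long customer is present at }0\}
+C\,\E\int_0^Te^{-\theta W(t)}dt.
\]
Now use $e^{-\theta W}\leq\sum_{v=1}^\infty e^{-\theta(v-1)}\one\{W\leq v\}$.
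The first assertion follows from \eqref{occ1}. The second follows from
\eqref{occ2}, because the first customer of a busy period is long with
probability at most $1/\lambda$.
\end{proof}

\begin{property}\label{P3}
For a busy period and $n<\infty$,
\[
\E J_n''\leq Ce^{-\theta n/(4\lambda)}\big(\E T+\PP\{L_{m,n}>0\}\big).
\]
\end{property}

\begin{proof}
For $k=0,1,\ldots$, let $A_k$ be the event that a loss occurs in
$(k,k+1]\cap(0,T)$. On $A_k$, let $R_k$ be the short work in the waiting room at
the first such loss. The service times of the $n$ waiting customers have not yet
influenced the queue. Given $A_k$, they are therefore independent with
distribution $G$, and
\begin{equation}\label{R}
\E[e^{-\theta R_k/2}\mid A_k]
=\Big(1-\frac1\lambda\int_{(0,1]}(1-e^{-\theta s/2})\,\nu(ds)\Big)^n
\leq e^{-\theta n/(4\lambda)}.
\end{equation}

Let $t$ be of type C. Let $\sigma$ be the time of the last loss in $(a,t]$, say
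$\sigma\in(k,k+1]$, and put $u=(b-\sigma)^+$. Everybody arriving in
$(\sigma,t]$ is admitted. The short ones among them are served only after
$\sigma+u$, by at most $m-1$ servers. Thus
\[
Z(\sigma,t)\leq m-(m-1)u\leq m-u.
\]
None of the work $R_k$ is done before time $k$. The short work done in $[k,t]$
is at most $m+mu+(m-1)(t-\sigma-u)$, and at most $m$ remains at $t$. Thus
\[
R_k+Z(\sigma,t)\leq2m+u.
\]
Adding the two inequalities gives $Z(\sigma,t)\leq(3m-R_k)/2$.

Over an interval of length at most $1$, $Z$ is at least $-(m-1)$. Hence either
$t\in(k,k+1]$ and $3m-R_k/2\geq0$, or $t>k+1$ and $Z(k+1,t)\leq3m-R_k/2$. The
process $Z(k+1,\cdot)$ is independent of $A_k$ and $R_k$. By \eqref{green} and
\eqref{R}, the instants belonging to a given $k$ have expected measure at most
$Ce^{-\theta n/(4\lambda)}\PP(A_k)$. Finally,
$\sum_k\one_{A_k}\leq T+\one\{L_{m,n}>0\}$.
\end{proof}

We can now prove the lemma. For $n=\infty$ there is no type C, so Property
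\ref{P2} gives $\E J_\infty\leq C$ from every state. The total work in this
system is
\begin{equation}\label{work}
V(t)=V(0)+X(t)-mt+\int_0^tI(u)\,du\geq0.
\end{equation}
The process $X(t)-mt$ has mean zero, so its lower limit is $-\infty$. Since
$J_\infty<\infty$, this forces $T<\infty$. Part (i) is proved.

Run the busy periods for all $n$ on the same input. Let $T_\infty$ be the busy
period for $n=\infty$, and let $\tau_n$ be the first time at which that system
holds $m+n$ customers. The systems with $n$ and with infinitely many places
agree up to time $\tau_n$, and there is no loss up to that time. So
$\int_0^{\tau_n\wedge T_\infty}I(t)\,dt\leq J_n'$. As $\tau_n\uparrow\infty$,
Property \ref{P2} and monotone convergence give $\ell_m(G)\leq C$.

Apply optional stopping to \eqref{work} at $\tau_n\wedge T_\infty\wedge t$, and
then Fatou's lemma. This gives
\[
\E V(\tau_n\wedge T_\infty)\leq1/\mu+\E J_\infty=\ell_m(G)/\mu.
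\]
Given $\tau_n<T_\infty$, the expected work in the waiting room at $\tau_n$ is
$n/\mu$. Therefore, for $n\geq1$,
\begin{equation}\label{hit}
\PP\{L_{m,n}>0\}\leq\PP\{\tau_n<T_\infty\}\leq\ell_m(G)/n.
\end{equation}

Outside the event $\{\tau_n<T_\infty\}$ we have $J_n=J_\infty$. On this event,
restart both systems at $\tau_n$. Later instants of type A or B keep their type,
since $a$ is merely replaced by $a\vee\tau_n$. By Property \ref{P2}, the parts
of $J_n'$ and $J_\infty$ accumulated after $\tau_n$ have conditional
expectations at most $C$. Combining this with \eqref{balance}, Property
\ref{P3}, \eqref{occ3} and \eqref{hit}, we get
\[
|\E L_{m,n}-\ell_m(G)|\leq\frac{C\lambda}n
+Ce^{-\theta n/(4\lambda)}\Big(\Big(1+\frac n\lambda\Big)^m+\frac\lambda n\Big)
\leq\frac{C\lambda}{n}.
\]
This also bounds $\E L_{m,n}$ for $n\geq\lambda$. For $n<\lambda$,
\eqref{balance} and \eqref{occ3} give $\E L_{m,n}\leq1/p_0\leq C$.
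\end{proof}

The next lemma leads to the lower bound. An $m$-server system can be empty only
if two conditions hold. The work that arrived during the last $u$ time units
must be at most $mu$, for every $u$. Also, each customer must have arrived at
least its own service time ago. The classical ballot theorem uses only the first
condition, and we need both. Put
\[
f(y)=\begin{cases}e^{-y},&0\leq y\leq m-1,\\
e^{1-m}(m-y)^+,&y\geq m-1.\end{cases}
\]

\begin{lem}\label{ballot}
Let $s_1,\ldots,s_N>0$, and let $U_1,\ldots,U_N$ be independent and uniform on
$(0,t)$. Then
\[
\PP\Big\{U_i\geq s_i\text{ for all }i,\ \sum_{i:\,U_i\leq u}s_i\leq mu
\text{ for all }u\in[0,t]\Big\}\leq f\Big(\frac1t\sum_{i=1}^Ns_i\Big).
\]
\end{lem}

\begin{proof}
Order the list $s$ so that $s_1\leq\dots\leq s_N$. Let $s^{(i)}$ be the list
with $s_i$ removed. Let $v_s(t)$ be $t^N$ times the probability in question; for
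the empty list it equals $1$. Put $t_s=\max(s_N,\sum_is_i/m)$. Then $v_s(t)=0$
for $t\leq t_s$. Splitting according to the index and the value of the largest
$U_i$, we have
\begin{equation}\label{volume}
v_s(t)=\int_{t_s}^t\sum_{i=1}^Nv_{s^{(i)}}(u)\,du,\qquad t>t_s.
\end{equation}
For $t>t_s$ and $0\leq k\leq N$, put $D_k=mt-s_1-\dots-s_k>0$ and
\[
g_{s,k}(t)=t^{N-k}\,\frac{D_N}{D_k}\prod_{j\leq k}(t-s_j),\qquad
g_s(t)=\min_kg_{s,k}(t).
\]
We show that $v_s\leq g_s$ by induction on $N$, the case $N=0$ being trivial.

Let $K$ be the least $k$ with $D_k\leq t$, or $K=N$ if there is none. Since
\[
\frac{g_{s,k+1}}{g_{s,k}}=\frac{1-s_{k+1}/t}{1-s_{k+1}/D_k},
\]
the minimum is attained at $k=K$. The index $K$ changes at only finitely many
$t$, and $g_s$ is continuous and nonnegative. By \eqref{volume}, it suffices to
show that $\partial_tg_{s,K}\geq\sum_ig_{s^{(i)}}$.

With $K$ fixed, $g_{s,K}$ is homogeneous of degree $N$ in $(t,s)$. So we may
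take $t=1$. By Euler's identity it then suffices to prove, for each $i$,
\begin{equation}\label{tangent}
g_{s^{(i)}}\leq g_{s,K}-s_i\frac{\partial g_{s,K}}{\partial s_i}.
\end{equation}
If $K=N$ or $i>K$, then $g_{s,K}$ is affine in $s_i$. The right-hand side is
then its value at $s_i=0$. This is one of the terms in the minimum defining
$g_{s^{(i)}}$, so \eqref{tangent} holds.

Let $i\leq K<N$. Write
\[
\alpha=s_i,\quad\beta=s_{K+1},\quad r=\sum_{j>K}s_j,\quad y=D_K,\quad
\Pi=\prod_{j\leq K,\,j\neq i}(1-s_j).
\]
Then $\alpha\leq\beta\leq r<y\leq1$. The right-hand side of \eqref{tangent} is
$\Pi B(r)$, where
\[
B(r)=1-\frac ry+\frac{\alpha(1-\alpha)r}{y^2}.
\]
If $y+\alpha\leq1$, use $g_{s^{(i)},K-1}=\Pi\,(1-r/(y+\alpha))$. This is at most
$\Pi B(r)$, because $y\leq(1-\alpha)(y+\alpha)$.

If $y+\alpha>1$, use $g_{s^{(i)},K}$ instead. We need
\[
(1-\beta)\frac{y+\alpha-r}{y+\alpha-\beta}\leq B(r).
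\]
Both sides are affine in $r\in[\beta,y]$. At $r=\beta$ the inequality reduces to
$(y-\alpha)(y+\alpha-1)\geq0$. At $r=y$ it reduces to
$(\beta-\alpha)(y+\alpha-1)\geq0$. This proves \eqref{tangent}, and hence
$v_s\leq g_s$.

It remains to show that $g_s(1)\leq f(\sum_is_i)$. If $D_N\geq1$, then
$g_{s,N}(1)=\prod_j(1-s_j)\leq e^{-\sum_js_j}$, as required. Otherwise $K\geq1$,
$D_K\leq1$ and $d=D_{K-1}-1>0$. In this case
\[
\prod_{j<K}(1-s_j)\leq e^{1+d-m},\qquad
\frac{1-s_K}{D_K}=1-\frac d{D_K}\leq e^{-d}.
\]
Therefore $g_{s,K}(1)\leq e^{1-m}D_N$.
\end{proof}

The last lemma transfers the results of Section \ref{S2} to nearly exponential
distributions.

\begin{lem}\label{perturb}
Let $G_\delta$ have hazard rate $1+\delta b_\delta(x)$, where the functions
$b_\delta$ are uniformly bounded and converge pointwise to $b$ as $\delta\to0$.
Let $h$ be as in Lemma \ref{markov}. Then the critically loaded systems with
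service distribution $G_\delta$ satisfy
\[
\lim_{\delta\to0}\frac{\E L_{m,n}-\E L_{m,n'}}{\delta}
=-\int_0^\infty h(x)b(x)e^{-x}dx.
\]
\end{lem}

\begin{proof}
Let $G$ have a density, and let $k\leq m-2$. Apply Little's formula to the time
that a customer spends in service with exactly $k$ others present. This gives
$(k+1)p_{k+1}=\lambda\int F_k\overline G\,dx$. By \eqref{cross},
\[
\frac{p_{k+1}}{\omega_{k+1}}-\frac{p_k}{\omega_k}
=\frac1{\omega_k}\int_0^\infty F_k\,(\mu\overline G\,dx-dG).
\]
With $\omega_{-1}=0$ we have $(1-j/m)\omega_j=\omega_j-\omega_{j-1}$. Summation
by parts in \eqref{balance}, together with \eqref{H}, yields
\begin{equation}\label{exact}
\E L_{m,n}=\frac{m^m}{m!}+\int_0^\infty H_n\,(\mu\overline G\,dx-dG).
\end{equation}

Let $h_\delta$ be $H_n-H_{n'}$ computed for $G_\delta$, and let $1/\mu_\delta$
be the mean of $G_\delta$. Then $\mu_\delta=1+O(\delta)$, and \eqref{exact}
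gives
\[
\frac{\E L_{m,n}-\E L_{m,n'}}\delta
=\frac{\mu_\delta-1}\delta\int_0^\infty h_\delta\overline G_\delta\,dx
-\int_0^\infty h_\delta b_\delta\overline G_\delta\,dx.
\]

Describe the system by the queue length and the elapsed service times. All its
transition rates differ from the Markovian ones by $O(\delta)$. So the two
cycles can be coupled to coincide with probability tending to $1$. For small
$\delta$, the probability of emptying within one time unit is bounded below,
uniformly in the state. Hence the cycle lengths are uniformly integrable, and
the stationary laws converge in total variation. The same coupling, continued
after the arrival of the tagged customer, shows that each $F_k(x)$ converges.

Thus $h_\delta\to h$ pointwise and boundedly. The lemma follows by dominated
convergence, since $\int_0^\infty h(x)e^{-x}dx=0$.
\end{proof}

\section{Theorems on losses in $M/GI/m/n$ queueing systems}\label{S4}

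Let $x_G$ be the smallest $x$ with $\mu\int_{(0,x]}s\,dG(s)\geq1-\frac1{2m}$.

\begin{thm}\label{T1}
For each $m\geq2$ there is a finite constant $C_m$ with the following property.
Let $G$ be any distribution on $(0,\infty)$ with finite mean $1/\mu$, and let
$\lambda=m\mu$. Then
\[
1\leq\E L_{m,n}\leq C_m\quad(n\geq0),\qquad
|\E L_{m,n}-\ell_m(G)|\leq\frac{C_m\mu x_G}{n}\quad(n\geq1).
\]
In particular, the stationary loss probability lies between $p_0$ and $C_mp_0$.
\end{thm}

\begin{proof}
Condition \eqref{cond} holds with $\varepsilon=\frac12$ and $x=x_G$. Apply
Lemmas \ref{wald} and \ref{main}.
\end{proof}

We call a finite mixture of exponential distributions \textit{hyperexponential}.
Such a distribution has a nonincreasing hazard rate, so it is NWU.

\begin{thm}\label{T2}
Under the assumptions of Theorem \ref{T1},
\[
\lim_{n\to\infty}\E L_{m,n}=\ell_m(G)\geq\frac{e^{m-1}}m.
\]
The infimum of $\ell_m(G)$ over hyperexponential distributions $G$ equals
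$e^{m-1}/m$.
\end{thm}

\begin{proof}
\textit{The lower bound.} Start the system with $n=\infty$ empty, and put
$M(t)=\int_0^t\PP\{Q(u)=0\}\,du$. All busy periods are finite by Lemma
\ref{main}, so $M(t)\to\infty$.

Condition on the number and the service times of the arrivals in $(0,u]$, and
measure their arrival times backwards from $u$. If $Q(u)=0$, the event of Lemma
\ref{ballot} occurs. Hence
\begin{equation}\label{empty}
\PP\{Q(u)=0\}\leq e^{1-m}\,\E\big(m-X(u)/u\big)^++\PP\{X(u)\leq(m-1)u\}.
\end{equation}
By \eqref{green}, the last term has a finite integral over $(0,\infty)$.

The variable $\sup_{u\leq t}(mu-X(u))$ is $m$ times the idle time in $[0,t]$ of
a single server of speed $m$ fed by $X$. By \eqref{takacs} and \eqref{work},
\[
\int_0^t\E\big(m-X(u)/u\big)^+du=\E\sup_{u\leq t}\big(mu-X(u)\big)
\leq\E\int_0^tI(u)\,du.
\]
The expected number of busy periods begun by time $t$ is $\lambda M(t)$, so
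\[
\E\int_0^tI(u)\,du\leq mM(t)+\lambda M(t)\,\E J_\infty=m\ell_m(G)M(t).
\]
Integrating \eqref{empty} gives $M(t)\leq e^{1-m}m\ell_m(G)M(t)+O(1)$. Letting
$t\to\infty$ proves the bound.

\smallskip
\textit{Sharpness.} In this part $n=\infty$, and we also use hyperexponential
inputs $\nu=\lambda G$ of load $a=\int s\,\nu(ds)$ below $m$. Put
$\Phi(\nu)=m+\lambda\E J_\infty$. For $a=m$ we have $\Phi(\nu)=m\ell_m(G)$. For
$a<m$ the system is positive recurrent (see \cite[Chapter XII]{As}), and the
mean number of free servers is
\begin{equation}\label{free}
m-a=p_0(\nu)\Phi(\nu).
\end{equation}

Given $\nu$ and $0<\eta<1$, form $\nu_z$ by adding an independent Poisson stream
of \textit{new} customers. They arrive at rate $\eta/z$ and have exponential
service times of mean $z$. We claim that
\begin{equation}\label{layer}
\liminf_{z\to\infty}p_0(\nu_z)\geq(1-\eta)p_0(\nu)\qquad\text{if }0<a\leq m-1.
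\end{equation}
To prove this, we split the unused capacity of the $\nu_z$-system into two
parts.

Let $J^0$ be the capacity left unused during a busy period while no new customer
is in service. Until a new customer arrives, the busy period coincides with that
of the $\nu$-system. The probability that it contains a new customer tends to
$0$. Whenever $J^0$ is growing, fewer than $m$ customers are present and all are
old. Given their types, their remaining service times are exponential. So the
system empties within one time unit with probability at least some $c>0$ that
does not depend on $z\geq1$. The expected growth of $J^0$ after the first new
arrival is therefore at most $m/c$. Including the idle periods, this first part
has long-run rate at most $p_0(\nu_z)(\Phi(\nu)+o(1))$.

Now let a new customer be served during $[b,b+S]$. Let $\widetilde X(u)$ be the
old work arriving in $(b,b+u]$, and let $S^*$ be the largest old service time
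arriving in $(b,b+S]$. If a server is free at time $b+u$, at most $mS^*$ of the
work $\widetilde X(u)$ remains. So the capacity unused during this service is at
most
\[
\sup_{u\leq S}\big((m-1)u-\widetilde X(u)\big)+mS^*
\leq(m-1-a)S+\sup_{u\leq S}\big(au-\widetilde X(u)\big)+mS^*.
\]
The old service times have a finite second moment. Hence the last two terms have
expectations $O(\sqrt z)$: use Doob's inequality for the first, and bound
$(S^*)^2$ by the sum of squares for the second. New customers arrive at rate
$\eta/z$, so the second part has long-run rate at most $\eta(m-1-a)+o(1)$.

Adding the two parts gives
\[
m-a-\eta\leq p_0(\nu_z)\Phi(\nu)+\eta(m-1-a)+o(1).
\]
In view of \eqref{free}, this is \eqref{layer}.

Fix an integer $r\geq2$. An exponential input of load $1/r$ has $p_0\geq1-1/r$.
Starting from it, apply \eqref{layer} with $\eta=1/r$ a total of $r(m-1)$ times.
This produces hyperexponential inputs of load $m-1+1/r$ for which $p_0$ exceeds
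any prescribed number below $(1-1/r)^{r(m-1)+1}$. By \eqref{free}, one of them,
say $\nu$, satisfies
\begin{equation}\label{near}
\Phi(\nu)\leq(1-1/r)^{-r(m-1)}+1/r.
\end{equation}

Finally, form $\nu_z$ from this $\nu$ with $\eta=1-1/r$, so that $\nu_z$ is
critical. Choose $x$ with $\int_{(0,x]}s\,\nu(ds)\geq m-1+1/(2r)$. For all large
$z$, the input $\nu_z$ satisfies \eqref{cond} with this $x$ and
$\varepsilon=1/(2r)$. By Lemma \ref{main}(i), the expected unused capacity after
the first new arrival of a busy period is bounded uniformly in $z$. The
probability of such an arrival tends to $0$. Hence
$\limsup_{z\to\infty}\Phi(\nu_z)\leq\Phi(\nu)$. The right-hand side of
\eqref{near} tends to $e^{m-1}$ as $r\to\infty$, which completes the proof.
\end{proof}

The next theorem shows that the convergence in Theorem \ref{T1} cannot be
replaced by equality.

\begin{thm}\label{T3}
Let $m\geq2$ and $\lambda=m\mu$.

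\textup{(i)} For any $0\leq n<n'$, each of the classes NBU and NWU contains a
distribution with $\E L_{m,n}<\E L_{m,n'}$ and a distribution with
$\E L_{m,n}>\E L_{m,n'}$.

\textup{(ii)} Let $\overline G(x)=(1-\delta)e^{-x}+\delta e^{-\alpha x}$. For
Lebesgue almost every $(\delta,\alpha)\in(0,1)\times(1,\infty)$, the numbers
$\E L_{m,n}$, $n\geq0$, are pairwise distinct.
\end{thm}

\begin{proof}
(i) Let $\varphi$ be smooth and nondecreasing, with $\varphi(0)=0$ and
$\varphi'$ compactly supported in $(0,\infty)$. Put
\[
\overline G_\delta(x)=\exp\{-x(1+\delta\varphi(x))\}.
\]
For small $|\delta|$ this defines a distribution with hazard rate $1+\delta b$,
where $b=\varphi+x\varphi'$. The function $x\varphi(x)$ is superadditive. So
$G_\delta$ is NBU for $\delta>0$ and NWU for $\delta<0$. By Fubini's theorem,
\[
\int_0^\infty h(x)b(x)e^{-x}dx=\int_0^\infty\varphi'(t)\Psi(t)\,dt.
\]
By Lemma \ref{markov}, a suitable choice of $\varphi$ gives this integral either
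sign. Now apply Lemma \ref{perturb}.

(ii) Fix $n\neq n'$. The systems are finite irreducible Markov chains whose
rates are rational in $(\delta,\alpha)$. By \eqref{balance},
$\E L_{m,n}-\E L_{m,n'}$ is a rational function of $(\delta,\alpha)$. Lemma
\ref{perturb} applies with $b(x)=(\alpha-1)e^{-(\alpha-1)x}$, and the limit
there is $-(\alpha-1)\int_0^\infty h(x)e^{-\alpha x}dx$. Since $h\not\equiv0$,
this is nonzero for some $\alpha>1$. The rational function is therefore not
identically zero, and it vanishes only on a null set. Take the union of these
null sets over all pairs $n,n'$.
\end{proof}

Since $\E L_{m,0}=m^m/m!$, part (i) with $n=0$ refutes both inequalities of
\cite[Theorem 4.2]{A05}. Part (i) with $n\geq1$ refutes
\cite[Theorem 4.1]{A05}. The following instance can be checked by hand.

\begin{example}
Let $m=2$, $\lambda=3$ and $\overline G(x)=\frac12e^{-x}+\frac12e^{-3x}$. On
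entering service, a customer becomes slow (rate $1$) or fast (rate $3$) with
equal probabilities. For each value of $Q$, list the states by increasing number
of fast customers in service. The following weights solve the balance equations.
\[
\begin{array}{c|l|l}
Q&n=1&n=2\\ \hline
0&2776&33620\\
1&3912,\ 1472&45948,\ 18304\\
2&2394,\ 2232,\ 406&27072,\ 26406,\ 5498\\
3&3591,\ 1674,\ 203&30834,\ 23736,\ 3386\\
4&&46251,\ 17802,\ 1693
\end{array}
\]
By \eqref{balance}, $\E L_{2,1}=5468/2776$ and $\E L_{2,2}=65746/33620$. These
are the values in \eqref{values}.

The row $Q=1$ also locates an error in \cite{A05}. The proof of Theorem 4.1
there concludes that the law of the residual service times, given $Q=m-1$, does
not depend on $n\geq1$. Here the probability that the only customer is slow is
$0.726\ldots$ for $n=1$ and $0.715\ldots$ for $n=2$.
\end{example}

\section{Further remarks}\label{S5}

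Exact independence of $n\geq1$ can occur without exponential service. Let $m=2$
and $\lambda=1$, and let a service consist of two exponential phases of rate
$1$. Give the empty state weight $1$, and index the other states without waiting
customers by the phases in progress. For every $n\geq1$, the balance equations
include
\[
q_2=1,\qquad2q_1=1+q_{12},\qquad2q_2=q_1+2q_{22},\qquad3q_{22}=q_{12}.
\]
Thus $q_1=8/7$, and \eqref{balance} gives $\E L_{2,n}=29/14$. We do not know a
description of all pairs $(m,G)$ with this property.

Two further questions remain open. We have not determined the best constant $C_m$
in Theorem \ref{T1}. Also, the sharp bound $e^{m-1}/m$ is proved for the limit.
For finite $n$ our results give it only up to the error $C_m\mu x_G/n$, and we
do not know whether this error can be dropped.

\end{document}
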